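\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\D{\mathcal D}
\def\E{\mathbf E}

\begin{document}
\title{On Combining Experts That Choose the Order of Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array $x_1,\dots,x_n$ of symbols from a finite alphabet is hidden. A strategy uncovers it one site at a time, in an order of its own choosing, and pays a loss for its prediction of each symbol. Given $K$ such strategies (experts), one would like to do nearly as well as the best of them on every array. If the experts follow the same order, this can be done with regret $o(n)$. If they do not, it is known to be impossible for real-valued arrays, by an example in which one symbol encodes all the others. We settle the case of finite alphabets. Regret $o(n)$ is attainable against every two experts if and only if the loss is equivalent to the logarithmic loss. For any other loss the regret can be linear, even when one expert reads from left to right and the other from right to left. For every bounded loss, the optimal competitive ratio against $K$ experts is exactly $K$, even if randomization and an additive term $o(n)$ are allowed. For an arbitrary loss we determine this ratio to within a factor of 3, and exactly in the limit $K\to\infty$. For binary arrays and the zero--one loss we also find the optimal deterministic mistake bound up to absolute constants, and show that the minimax regret per site tends to $\frac12\log_2\frac54$ as the number of experts grows.
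\end{abstract}

\section{Introduction}
An array $x_1,\dots,x_n$ of symbols from a finite alphabet $\X$ is hidden from view. At each step one picks a site that has not been read yet, makes a prediction of the symbol at that site, sees the symbol, and suffers a loss. This goes on until every site has been read. A strategy thus consists of an order of reading and of predictions, and both may depend on what has been seen so far. The sites may be the pixels of an image, the words of a text, or the unlabelled points of a data set.

Suppose that $K$ strategies, called experts, are given. Is there a strategy whose cumulative loss is close, on every array, to that of the best expert? If the experts agree on the order, this is the classical problem of prediction with expert advice. For bounded losses the regret can then be made $O(\sqrt{n\log K})$ \citep{CL06}, and a deterministic strategy makes $O(m+\log K)$ mistakes on a binary array on which the best expert makes $m$ \citep{LW94}. If the experts disagree on the order, a new difficulty appears. The advice of one expert concerns a site that another would prefer to read later, and a site cannot be predicted a second time.

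Strategies that choose their order have been studied in two separate literatures. In learning theory they are called self-directed learners \citep{GS94,BKM97}; the optimal mistake bound for a given concept class is characterized by \citet{DH24}. In information theory they are called scandictors \citep{MW03}, and their study goes back to the work of \citet{LZ86} on image compression. The problem of competing with a finite set of such strategies was introduced by \citet{CMW07}, which is the work closest to this one. They show that it has a solution, in terms of expected loss, when the array comes from a stationary random field. They also show that for individual arrays with values in $[0,1]$ it has none. In their example one site, placed at random, holds a real number whose binary digits fill all the other sites. Under the square loss, every strategy then loses about twice as much as the better of two experts that search for this site from opposite ends.

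That example depends on a single symbol carrying an unbounded amount of information. It does not decide the question for finite alphabets, and we are not aware of a later answer. There is some reason to expect a positive one. Under the logarithmic loss an expert, whatever its order, is a probability measure on $\X^n$. The average of $K$ such measures can be evaluated in any order, and has regret at most $\log K$; density models with different orders are combined in this way in practice \citep{UML14}. Moreover, over a finite alphabet other losses can be compared with the logarithmic one \citep{FM94,K02}, and \citet{CMW07} use such a comparison to bound the cost of a suboptimal order. It is therefore natural to hope that the $\log K$ bits needed to name the best expert can be learned at a cost of $o(n)$.

We show that this hope is justified for the logarithmic loss and for no other. The answer is governed by one number $\Lambda\in[1,\infty]$, the ratio of the largest to the smallest price that the loss charges for a bit of entropy. If $\Lambda=1$, the loss is equivalent to the logarithmic one. If $\Lambda>1$, two experts that read in opposite directions can force a linear regret. If $\Lambda=\infty$, which is the case for every bounded loss, the best guarantee is $K$ times the loss of the best expert. In other words, nothing improves on running all the experts side by side. In general the optimal factor lies between $0.38\min\{K,\Lambda\}$ and $\min\{K,\Lambda\}$, and tends to $\Lambda$ as $K$ grows. The lower bounds hold for randomized strategies with adaptive orders, and even when the array is known to be drawn from one of $K$ given distributions.

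For binary arrays we obtain two further results. The bound $O(m+\log K)$ on the number of mistakes has to be replaced by $\Theta(\log K+m\min\{K,\log(2n/m)\})$, as long as this is below $n$. Finally, for the zero--one and the square losses we find the exact limit of the minimax regret per site as $K\to\infty$.

\section{Notation and Definitions}\label{s:not}
The alphabet $\X$ is finite and has at least two elements, and $\Delta$ is the set of distributions on it. A distribution is \emph{positive} if it gives positive probability to every symbol. We write $x_{1..t}$ for $x_1,\dots,x_t$. The symbol $\log$ stands for the binary logarithm, and $H$ for entropy in bits.

A \emph{loss} is a function $\ell:\X\times\D\to[0,\infty)$, where $\D$ is an arbitrary non-empty set of actions. We assume that $\inf_{d}\ell(a,d)=0$ for every $a\in\X$. Subtracting these infima changes the cumulative losses of all strategies by the same amount, so for statements about regret this is no restriction. The \emph{Bayes envelope} of the loss is
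$$
\phi(p):=\inf_{d\in\D}\sum_{a\in\X}p(a)\ell(a,d),\qquad p\in\Delta.
$$
It vanishes at point masses. We exclude the trivial case in which it vanishes everywhere. As an infimum of linear functions, $\phi$ is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous \citep[Theorem~10.2]{R70}, so $\phi$ is continuous. We use continuity in the following form: if $f$ is continuous on $\Delta$, then for every $\epsilon>0$ there is a constant $C_\epsilon$ such that
\begin{equation}\label{eq:cont}
|f(p)-f(q)|\le\epsilon+C_\epsilon\|p-q\|_1\quad\text{for all }p,q\in\Delta.
\end{equation}

\begin{definition}
A \emph{deterministic strategy} $A$ selects, at each step $t=1,\dots,n$, a site $i_t\notin\{i_1,\dots,i_{t-1}\}$ and an action $d_t\in\D$, as functions of $x_{i_1},\dots,x_{i_{t-1}}$. Its loss on $x\in\X^n$ is
$$
L(A,x):=\sum_{t=1}^n\ell(x_{i_t},d_t).
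$$
It has a \emph{fixed order} if the sites $i_t$ do not depend on $x$. A \emph{strategy} is a finitely supported distribution over deterministic strategies, and its loss is the expected loss. An \emph{expert} is a deterministic strategy.
\end{definition}

Our lower bounds for randomized strategies are proved by averaging over arrays, so they also apply to distributions with infinite support. For a deterministic strategy, the map $x\mapsto(x_{i_1},\dots,x_{i_n})$ is a bijection of $\X^n$. Hence the chain rule for entropy holds in any adaptive order.

\begin{definition}
Let
$$
r_-:=\inf_p\frac{\phi(p)}{H(p)},\qquad r_+:=\sup_p\frac{\phi(p)}{H(p)},\qquad \Lambda:=\frac{r_+}{r_-}\in[1,\infty],
$$
where $p$ ranges over the distributions that are not point masses. We put $1/\infty:=0$.
\end{definition}

By continuity, $r_-$ and $r_+$ do not change if only positive distributions are used. The logarithmic loss, for which $\D$ is the set of positive distributions and $\ell(a,q)=-\log q(a)$, has $\phi=H$ and $\Lambda=1$. Every bounded loss has $\Lambda=\infty$. Indeed, if $\ell\le B$ and $p$ gives probabilities $1-u$ and $u$ to two symbols, then $\phi(p)\le Bu$ while $H(p)\ge u\log(1/u)$, so that $r_-=0$. The weighted logarithmic loss $-w_a\log q(a)$, with positive weights that are not all equal, has $1<\Lambda<\infty$.

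The next lemma translates inequalities between envelopes into inequalities between losses. Translations of this kind are standard; see, for example, \citet{K02}.

\begin{lemma}\label{l:act}
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is a finite set $\D_\epsilon\subset\D$ with the following property. If $v:\X\to\mathbb R$ satisfies $\sum_ap(a)v(a)\ge\phi(p)$ for all $p\in\Delta$, then some distribution on $\D_\epsilon$ has expected loss at most $v(a)+\epsilon$ on every symbol $a$.
\item[(ii)] Let $r>0$ and $g\ge0$ be such that $\phi\ge rH-g$ on $\Delta$. Then for every action $d$ there is a positive distribution $q_d$ such that $-r\log q_d(a)\le\ell(a,d)+g$ for every $a$.
\end{itemize}
\end{lemma}
\begin{proof}
The open sets $\{p:\sum_ap(a)\ell(a,d)<\phi(p)+\epsilon\}$, $d\in\D$, cover $\Delta$. Let $\D_\epsilon$ index a finite subcover. Then
$\max_p\min_{d\in\D_\epsilon}\sum_ap(a)(\ell(a,d)-v(a))\le\epsilon$,
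and (i) follows from the minimax theorem for matrix games.

For (ii), put $q_d(a):=2^{-(\ell(a,d)+g)/r}/Z$, where $Z$ is the normalizing constant. We have
$$
rH(q_d)\le\phi(q_d)+g\le\sum_aq_d(a)(\ell(a,d)+g)=rH(q_d)-r\log Z.
$$
Thus $Z\le1$, which gives the statement.
\end{proof}

If $\Lambda=1$, then $\phi=rH$ for some $r>0$. By Lemma~\ref{l:act}, every action is then dominated by an action of the loss $-r\log q(a)$. Conversely, every action of the latter loss is matched, up to any $\epsilon$, by a randomized action from $\D$. This is the sense in which we call such a loss \emph{equivalent to the logarithmic loss}.

\section{Problems of Combining Strategies}
The question has a probabilistic form and a worst-case form. In both, $c\ge0$ is a multiplicative tolerance and $e$ an additive one.

\medskip\noindent{\bf Problem 1} (known distributions). Given measures $\mu_1,\dots,\mu_K$ on $\X^n$, find a strategy $A$ such that
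$$
\E_{\mu_k}L(A,x)\le c\inf_F\E_{\mu_k}L(F,x)+e\quad\text{for every }k,
$$
where the infimum is over all experts.

\medskip\noindent{\bf Problem 2} (experts). Given experts $F_1,\dots,F_K$, find a strategy $A$ such that
$$
L(A,x)\le c\min_kL(F_k,x)+e\quad\text{for every }x\in\X^n.
$$

For an {\bf informal example}, consider two models of a language, one trained to read forwards and the other backwards. Some texts are easier for the first and some for the second. We know both models completely, and we are scored by the number of words we guess wrongly. We can start reading at the beginning and see how the forward model does. If it does badly, this may mean that it is the wrong model. It may also mean that it is going through a hard passage after which everything becomes easy. In the first case we have paid for words that the backward model would have guessed correctly at the end of its run. Problem~2 asks how much such trials must cost. Problem~1 asks the same question when the text is known to be generated by one of the two models.

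The two problems are equally hard.

\begin{proposition}\label{p:eq}
Fix $n$, $K$, $c$ and $e$. If every instance of one of the two problems has a solution with tolerances $(c,e)$, then every instance of the other has a solution with tolerances $(c,e+1)$.
\end{proposition}
\begin{proof}
To solve Problem~1, apply a solution of Problem~2 to experts that are nearly optimal for $\mu_1,\dots,\mu_K$.

Conversely, let $F_1,\dots,F_K$ be given, and let $\nu$ be any measure on $\X^n$. Partition $\X^n$ according to the index of the best expert. Let $\mu_k$ be $\nu$ conditioned on the $k$th part, or an arbitrary measure if this part has probability 0. A solution $A$ of Problem~1 satisfies $\E_\nu[L(A,x)-c\min_kL(F_k,x)]\le e$. Since $\nu$ is arbitrary and $\X^n$ is finite, the minimax theorem gives one strategy for which the expression in brackets is at most $e+1$ for all $x$.
\end{proof}

\begin{definition}
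The \emph{competitive ratio} $c_K$ is the infimum of those $c$ for which there is a sequence $e_n=o(n)$ such that, for every $n$, all instances of Problem~2 have a solution with tolerances $(c,e_n)$. The \emph{minimax regret} is
$$
R(n,K):=\sup_{F_1,\dots,F_K}\inf_A\max_{x\in\X^n}\Big(L(A,x)-\min_kL(F_k,x)\Big).
$$
\end{definition}
By Proposition~\ref{p:eq}, Problem~1 leads to the same number $c_K$.

\section{Prediction under the Zero--One Loss}
We begin with the case that shows the phenomenon most simply. One way to combine experts is to run them side by side at equal expense, as in universal search \citep{L73}.

\begin{lemma}\label{l:inter}
Let $\ell\le B$. For any experts $F_1,\dots,F_K$ there is a deterministic strategy $A$ such that $L(A,x)\le K\min_kL(F_k,x)+(K-1)B$ for all $x$.
\end{lemma}
\begin{proof}
Keep an account for each expert, initially 0. At each step take an expert with the smallest account. Simulate it on the symbols already known until it asks for an unread site. Read that site, using the action of this expert, and add the loss to its account. Any two accounts always differ by at most $B$. The account of $F_k$ never exceeds $L(F_k,x)$, and $L(A,x)$ is the sum of the final accounts.
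\end{proof}

In the rest of this section $\X=\D=\{0,1\}$, and the loss is 1 for a wrong guess and 0 for a correct one. Let $M(n,K,m)$ be the smallest number $M$ with the following property: for any $K$ experts, some deterministic strategy makes at most $M$ mistakes on every array on which one of the experts makes at most $m$. Equivalently, $M(n,K,m)$ is the largest self-directed mistake bound of a union of $K$ concept classes on $n$ points, each of which has self-directed mistake bound at most $m$.

\begin{theorem}\label{th:mist}
For all $K\ge1$ and $1\le m\le n$,
$$
M(n,K,m)=\Theta\Big(\min\big\{n,\ \log K+m\min\{K,\log(2n/m)\}\big\}\Big),
$$
with absolute constants.
\end{theorem}
\begin{proof}
Write $M$ for $M(n,K,m)$. Clearly $M\le n$, and Lemma~\ref{l:inter} gives $M\le2Km$. An array is determined by the index of an expert and the set of steps at which this expert errs. Hence at most $K(\mathrm e n/m)^m$ arrays have to be considered, and the halving algorithm \citep{L88} gives $M\le\log K+m\log(\mathrm e n/m)$. This proves the upper bound.

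Consider the arrays that are arbitrary on $t$ given sites and 0 elsewhere. Every deterministic strategy makes at least $t$ mistakes on one of them. Taking $t=m$ and an expert that always guesses 0, we get $M\ge m$. Taking one expert for each array, we get $M\ge\min\{n,\lfloor\log K\rfloor\}$. If $N:=n/m<256$, these two bounds suffice.

Assume that $N\ge256$, and put
$$
G:=\min\big\{K,\lfloor\tfrac18\log N\rfloor\big\},\qquad s:=\lceil m/2\rceil,\qquad t:=Gs-1,\qquad W:=N^s.
$$
Take disjoint regions $R_1,\dots,R_G$ of $\lfloor n/G\rfloor$ sites each. For every $k\le G$ and every binary pattern $y$ on $R_k$, draw a pattern $g_k(y)$ on the complement of $R_k$, uniformly and independently. Expert $k$ first reads $R_k$, always guessing 0. Having seen $y$ there, it guesses $g_k(y)$ on the remaining sites. It makes at most $m$ mistakes on each array $(y,g_k(y))$ in which $y$ has at most $m$ ones. Let $\mathcal C$ be the set of all these arrays, for all $k\le G$.

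We claim that, with positive probability, every pattern on every set of $t$ sites occurs in $\mathcal C$. Fix a set $S$ of $t$ sites and a pattern $z$ on it. Some region $R_k$ contains at most $s-1$ sites of $S$. Consider the patterns $y$ on $R_k$ that agree with $z$ on $S\cap R_k$ and have exactly $s$ ones on $R_k\setminus S$. Each has at most $2s-1\le m$ ones. Since $G\le N^{1/4}/4$, their number is at least
$$
\binom{\lfloor n/G\rfloor-s+1}{s}\ge(N/G-1)^s\ge W^{3/4}.
$$
For each of them, independently, $g_k(y)$ agrees with $z$ on $S\setminus R_k$ with probability at least $2^{-t}\ge W^{-1/8}$. So $z$ fails to occur with probability at most $\exp(-W^{5/8})$. There are at most $(2n)^t$ pairs $(S,z)$. As $2n\le4sN\le W^2$ and $W\ge256$, we have
$$
t\ln(2n)\le\tfrac14\log W\,\ln W<W^{5/8},
$$
and the claim follows from the union bound.

Fix functions $g_k$ for which the claim holds. Given a deterministic strategy, answer each of its first $t$ guesses with the opposite symbol. Some array in $\mathcal C$ agrees with these answers. Therefore $M\ge\max\{Gs-1,1\}\ge Gm/4$. It remains to note that $G\ge\frac1{18}\min\{K,\log(2N)\}$.
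\end{proof}

In this proof a mistake buys the right expert about $\log(n/m)$ bits of information. These cheap bits are used to make the regions of all the other experts look random. A strategy that does not know which expert is right pays one mistake for each bit. The next section shows that any difference in the price of a bit can be exploited in this way, and that randomization is no protection against it.

\section{Prediction under General Losses}
We return to an arbitrary finite alphabet and an arbitrary loss. The main result is the following.

\begin{theorem}\label{th:main}
For every loss and every $K\ge2$ we have $c_K\le\min\{K,\Lambda\}$, and $c=c_K$ satisfies
\begin{equation}\label{eq:main}
\frac c\Lambda+\Big(1-\frac1\Lambda\Big)\sqrt{\frac cK}\ge1.
\end{equation}
Moreover, suppose that $c\ge0$ violates~\eqref{eq:main}. Then there is $\beta>0$ such that, for all large $n$, there are measures $\mu_1,\dots,\mu_K$ and experts $F_1,\dots,F_K$ with fixed orders for which
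\begin{equation}\label{eq:gap}
\frac1K\sum_{k=1}^K\E_{\mu_k}\big[L(A,x)-cL(F_k,x)\big]\ge\beta n\quad\text{for every strategy }A.
\end{equation}
For $K=2$ the orders can be taken to be $1,\dots,n$ and $n,\dots,1$.
\end{theorem}

Before proving the theorem we list its consequences.

\begin{corollary}\label{c:main}
Let $K\ge2$.
\begin{itemize}
\item[(i)] If the loss is equivalent to the logarithmic loss, then $R(n,K)\le r_+\log K+1$. For every other loss, $\liminf_{n\to\infty}R(n,K)/n>0$.
\item[(ii)] If $\Lambda=\infty$, and in particular if the loss is bounded, then $c_K=K$.
\item[(iii)] For every loss, $0.38\min\{K,\Lambda\}\le c_K\le\min\{K,\Lambda\}$, and $c_K\to\Lambda$ as $K\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
The first statement of (i) is Proposition~\ref{p:up}(ii) below with $r=r_+$ and $g=0$. If $\Lambda>1$, then $c=1$ violates~\eqref{eq:main}, and the second statement follows from~\eqref{eq:gap}. For $\Lambda=\infty$, inequality~\eqref{eq:main} reads $c\ge K$, which gives (ii). By~\eqref{eq:main}, the number $z:=c_K/\min\{K,\Lambda\}$ satisfies $z+\sqrt z\ge1$, so $z\ge(3-\sqrt5)/2>0.38$. Finally, if $\Lambda<\infty$, then~\eqref{eq:main} and $c_K\le\Lambda$ give $c_K/\Lambda\ge1-\sqrt{\Lambda/K}$.
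\end{proof}

The upper bounds are simple. One comes from Lemma~\ref{l:inter}, and the other from regarding the experts as measures.

\begin{proposition}\label{p:up}
Let $F_1,\dots,F_K$ be experts, and write $L^*(x):=\min_kL(F_k,x)$.
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is a strategy $A$ with $L(A,x)\le K(L^*(x)+\epsilon n+B_\epsilon)$ for all $x$, where $B_\epsilon$ depends only on $\epsilon$ and the loss.
\item[(ii)] Suppose that $r_+<\infty$, and that $\phi\ge rH-g$ with $r>0$ and $g\ge0$. Then there is a strategy $A$ with
$$
L(A,x)\le\frac{r_+}r\big(L^*(x)+gn\big)+r_+\log K+1\quad\text{for all }x.
$$
\end{itemize}
\end{proposition}
\begin{proof}
(i) Apply Lemma~\ref{l:act}(i) with $v=\ell(\cdot,d)$ to replace each action $d$ of each expert by a distribution on $\D_\epsilon$. The expected loss on any symbol grows by at most $\epsilon$, and is bounded by the maximum $B_\epsilon$ of $\ell$ on $\X\times\D_\epsilon$. Now run the strategy of Lemma~\ref{l:inter}, adding these expected losses to the accounts.

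(ii) Let $i_t$ and $d_t$ be the sites and the actions of $F_k$ on $x$. Put $\rho_k(x):=\prod_tq_{d_t}(x_{i_t})$, with $q_d$ from Lemma~\ref{l:act}(ii). This is a positive probability measure on $\X^n$, and $-r\log\rho_k(x)\le L(F_k,x)+gn$. Let $\rho$ be the average of the $\rho_k$. The strategy $A$ reads in the order $1,\dots,n$. At step $t$ it uses the randomized action given by Lemma~\ref{l:act}(i) for $v(a)=-r_+\log\rho(a|x_{1..t-1})$ and $\epsilon=1/n$. The lemma applies because $\sum_ap(a)v(a)\ge r_+H(p)\ge\phi(p)$. Summing over $t$ gives $L(A,x)\le-r_+\log\rho(x)+1$, and it remains to use $\rho\ge\rho_k/K$.
\end{proof}

For the lower bounds we need measures that have prescribed conditional probabilities in one order, and yet look i.i.d.\ to a strategy that has not read enough of the beginning of that order.

Fix a positive $p\in\Delta$, and let $P$ be the measure on $\X^n$ under which the symbols are i.i.d.\ with distribution $p$. A \emph{splitting} of $p$ is a finitely supported distribution $\lambda$ on $\Delta$ whose mean is $p$. It is \emph{trivial} if it is concentrated on $p$. We write $H(\lambda)$ and $\phi(\lambda)$ for the averages of $H$ and $\phi$ under $\lambda$. Given splittings $\lambda_1,\dots,\lambda_n$, put
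$$
h_t:=H(\lambda_1)+\dots+H(\lambda_t),\qquad h_0:=0.
$$
On an array $x$, the \emph{information} carried by a set $S$ of sites is $I(S):=-\sum_{j\in S}\log p(x_j)$.

For a deterministic strategy, let $S_t:=\{i_1,\dots,i_t\}$. A \emph{stopping time} is a function $\tau:\X^n\to\{0,\dots,n\}$ such that the first $t$ symbols read determine whether $\tau\le t$.

\begin{definition}
Let $\gamma>0$. A stopping time $\tau$ is \emph{$\gamma$-admissible} for $\lambda_1,\dots,\lambda_n$ if, on every array,
\begin{equation}\label{eq:adm}
I\big(S_\tau\cap\{1,\dots,t\}\big)\le h_{t-1}-\gamma n\quad\text{for every $t$ such that $\lambda_t$ is non-trivial.}
\end{equation}
\end{definition}

For a measure $\mu$ on $\X^n$ define
$$
\Phi(\mu):=\E_\mu\sum_{t=1}^n\phi\big(\mu(\cdot|x_{1..t-1})\big).
$$
Choosing each action within $1/n$ of the optimum gives an expert that reads in the order $1,\dots,n$ and has $\mu$-expected loss at most $\Phi(\mu)+1$.

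\begin{lemma}\label{l:hide}
Fix a positive $p\in\Delta$, a finite set $\mathcal L$ of its splittings, $\gamma>0$ and $r\in[0,r_-]$. For every $n$ and all $\lambda_1,\dots,\lambda_n\in\mathcal L$ there is a measure $\mu$ on $\X^n$ with the following properties.
\begin{itemize}
\item[(i)] $\Phi(\mu)\le\sum_{t=1}^n\phi(\lambda_t)+o(n)$.
\item[(ii)] For every deterministic strategy $A$ and each of its $\gamma$-admissible stopping times $\tau$,
$$
\E_\mu L(A,x)\ge rh_n+\big(\phi(p)-rH(p)\big)\,\E_P\tau-o(n).
$$
\end{itemize}
The terms $o(n)$ depend only on $n$, the loss, $p$, $\mathcal L$, $\gamma$ and $r$.
\end{lemma}

The lemma is proved in Section~\ref{s:pr}. Since $P$ does not change when the sites are permuted, the lemma can be applied with any fixed order in place of $1,\dots,n$. The expectation of $\tau$ is taken with respect to the same measure $P$ for all orders. This is what allows us to treat $K$ orders at once.

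\begin{proof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{p:up}(i), with $\epsilon$ tending to 0 slowly enough, gives $c_K\le K$. If $\Lambda<\infty$, then Proposition~\ref{p:up}(ii) with $r=r_-$ and $g=0$ gives $c_K\le\Lambda$.

If~\eqref{eq:gap} holds, then for every strategy there is an array on which $L(A,x)\ge c\min_kL(F_k,x)+\beta n$. The left-hand side of~\eqref{eq:main} is continuous and increasing in $c$, so it remains to prove~\eqref{eq:gap}. It is enough to do this for deterministic $A$. We may also assume $c\ge1/2$, because $c=1/2$ always violates~\eqref{eq:main} and decreasing $c$ preserves~\eqref{eq:gap}.

The construction hides an expensive key, of random length, in one of $K$ regions. The length has an approximately scale-invariant distribution, a device borrowed from lower bounds for searching on several paths \citep{KMSY98}.

\smallskip\noindent\emph{Step 1: the parameters.}
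Put $J:=2\sqrt{cK}\ge2$. For positive $p,q\in\Delta$ let $u:=\phi(p)/H(p)$ and $v:=\phi(q)/H(q)$, and consider
$$
\Xi:=r_-J+(u-r_-)(J-c)-c\big(u+v(J-1)\big).
$$
As $u\to r_+$ and $v\to r_-$, both $r_-/u$ and $v/u$ tend to $1/\Lambda$. Hence
$$
\frac\Xi u\to J\Big(1-\frac c\Lambda\Big)-2c\Big(1-\frac1\Lambda\Big)
=J\left(1-\frac c\Lambda-\Big(1-\frac1\Lambda\Big)\sqrt{\frac cK}\right)>0.
$$
Fix $p$ and $q$ for which $\Xi>0$. For an integer $N$, let $Z_1:=\sum_{i\le N}1/i$ and $Z_2:=\sum_{i\le N}1/i^2$. Since $Z_1\to\infty$ with $N$, we can fix $N$ and $\eta\in(0,1)$ such that
\begin{equation}\label{eq:xi}
\Xi':=r_-J+(u-r_-)(1-\eta)\Big(J-c-\frac{c\ln K}{Z_1}\Big)-c\big(u+v(J-1)\big)>0.
\end{equation}
Define the weights $w_i:=1/(Z_2i^2)$ for $i\le N$. They sum to 1, and $\sum_iiw_i=Z_1/Z_2$.

Choose $\theta\in(0,1)$ with $\theta q(a)\le p(a)$ for all $a$. We use three splittings of $p$. The first is the trivial one. The second, $\lambda$, gives weight $\theta$ to $q$ and weight $p(a)-\theta q(a)$ to the point mass at each $a$. It has $H(\lambda)=\theta H(q)>0$ and $\phi(\lambda)=vH(\lambda)$. The third, $\lambda^0$, gives weight $p(a)$ to the point mass at each $a$. It has $H(\lambda^0)=\phi(\lambda^0)=0$.

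\smallskip\noindent\emph{Step 2: the measures and the experts.}
Take disjoint regions $R_1,\dots,R_K$ of $\lfloor n/K\rfloor$ sites each, and for each $k$ a fixed order that begins with $R_k$. For $K=2$ take the two ends of the array and the two orders in the statement. Put $b:=\delta n$, where $\delta>0$ is a small constant.

For $k\le K$ and $i\le N$, assign splittings to the sites along the $k$th order as follows. The first $\lceil ib/H(p)\rceil$ sites (the key) get the trivial splitting. The next $\lceil(J-1)ib/H(\lambda)\rceil$ sites get $\lambda$. All the remaining sites get $\lambda^0$. Fix $\delta$ so small that, for all large $n$, the first two groups fit into $R_k$ for every $i\le N$, and $I(R_k)\ge Nb$ on every array. The latter is possible because $p(a)<1$ for all $a$.

Let $\mu_{k,i}$ be the measure given by Lemma~\ref{l:hide} for this assignment, with $\gamma:=\eta\delta/2$ and $r:=r_-$. Computing $\Phi$ in the $k$th order, we have
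$$
h_n\ge Jib,\qquad\Phi(\mu_{k,i})\le\big(u+v(J-1)\big)ib+o(n).
$$
Put $\mu_k:=\sum_iw_i\mu_{k,i}$. Draw $i$ according to the weights $w_i$, and then $x$ from $\mu_{k,i}$. Along the $k$th order, the expected Kullback--Leibler divergences between the conditional distributions of $\mu_{k,i}$ and of $\mu_k$ add up to the mutual information between $i$ and $x$, which is at most $\log N$. By the Pinsker and Cauchy--Schwarz inequalities, the expected $\ell_1$ distances between them add up to $O(\sqrt n)$. From~\eqref{eq:cont} we obtain $\Phi(\mu_k)\le\sum_iw_i\Phi(\mu_{k,i})+o(n)$. So there is an expert $F_k$ that reads in the $k$th order and satisfies
\begin{equation}\label{eq:exp}
\E_{\mu_k}L(F_k,x)\le\frac{bZ_1}{Z_2}\big(u+v(J-1)\big)+o(n).
\end{equation}

\smallskip\noindent\emph{Step 3: the stopping times.}
Fix a deterministic strategy $A$, and put $b':=(1-\eta)b$. Let $\tau_{k,i}$ be the first $t$ at which
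$$
I(S_t\cap R_k)\ge ib'\quad\text{or}\quad I(S_t)\ge Jib'.
$$
One site carries a bounded amount of information, and $b-b'=2\gamma n$. Hence, for large $n$, at the time $t=\tau_{k,i}$ we have $I(S_t\cap R_k)\le ib-\gamma n$ and $I(S_t)\le Jib-\gamma n$.

Consider position $j$ of the $k$th order. If it has the splitting $\lambda$, then the first $j$ positions lie in $R_k$ and $h_{j-1}\ge ib$. If it has the splitting $\lambda^0$, then $h_{j-1}\ge Jib$. Thus $\tau_{k,i}$ is $\gamma$-admissible for the assignment that defines $\mu_{k,i}$.

Under $P$ the symbols read by $A$ are i.i.d., so Wald's identity gives $\E_PI(S_{\tau_{k,i}})=H(p)\,\E_P\tau_{k,i}$. Lemma~\ref{l:hide}(ii) now yields
\begin{equation}\label{eq:lrn}
\E_{\mu_{k,i}}L(A,x)\ge r_-Jib+(u-r_-)\,\E_PI(S_{\tau_{k,i}})-o(n).
\end{equation}

\smallskip\noindent\emph{Step 4: the cost of the search.}
Fix an array $x$ and run $A$ on it to the end. Let $T_{k,i}$ be the value of $I(S_t)$ at the first time $t$ at which $I(S_t\cap R_k)\ge ib'$. When $j$ of these $KN$ thresholds have been reached, the information read is at least $jb'$, because the regions are disjoint. So the $j$th smallest of the numbers $T_{k,i}$ is at least $jb'$, and
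\begin{equation}\label{eq:harm}
\sum_{k,i}\frac{b'}{T_{k,i}}\le\sum_{j=1}^{KN}\frac1j\le Z_1+\ln K.
\end{equation}
For positive $T$ and $y$ we have $\min\{T,y\}\ge y-y^2/(4T)$. Therefore,
$$
I(S_{\tau_{k,i}})\ge\min\{T_{k,i},Jib'\}\ge Jib'-\frac{(Jib')^2}{4T_{k,i}}.
$$
Multiply by $w_i/K$ and sum. Using~\eqref{eq:harm} and $J^2/(4K)=c$, we get
\begin{equation}\label{eq:search}
\frac1K\sum_{k,i}w_iI(S_{\tau_{k,i}})\ge\frac{b'}{Z_2}\big(JZ_1-c(Z_1+\ln K)\big).
\end{equation}
This holds for every $x$, and hence also in $P$-expectation. Since $u\ge r_-$, we can substitute~\eqref{eq:search} into the average of~\eqref{eq:lrn}. Subtracting $c$ times~\eqref{eq:exp}, we find that the left-hand side of~\eqref{eq:gap} is at least $\delta n(Z_1/Z_2)\,\Xi'-o(n)$, uniformly in $A$. By~\eqref{eq:xi}, this proves~\eqref{eq:gap}.
\end{proof}

The competitive ratio is decided by arrays on which the best expert loses a small fraction of $n$. One can also ask how large the additive regret can be. For the usual losses on binary arrays, Lemma~\ref{l:hide} gives the exact answer when there are many experts. We identify a distribution on $\{0,1\}$ with the probability $\alpha$ of the symbol~1.

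\begin{theorem}\label{th:reg}
Let $\X=\{0,1\}$, and suppose that $\phi(\alpha)=\phi(1-\alpha)\le\phi(1/2)H(\alpha)$ for all $\alpha$. Put
$$
\Gamma:=\max_\alpha\big(\phi(1/2)H(\alpha)-\phi(\alpha)\big).
$$
Then, as $K\to\infty$,
$$
\Gamma-O(K^{-1/3})\le\liminf_{n\to\infty}\frac{R(n,K)}n\le\limsup_{n\to\infty}\frac{R(n,K)}n\le\Gamma.
$$
\end{theorem}

For the zero--one loss, $\phi(\alpha)=\min\{\alpha,1-\alpha\}$. The maximum is attained at $\alpha=1/5$, and $\Gamma=\frac12\log\frac54\approx0.161$. For the square loss, $\phi(\alpha)=\alpha(1-\alpha)$ and $\Gamma\approx0.027$. The upper bound is a worst-case form of the bound of \citet{CMW07} on the cost of a suboptimal order, and it is attained by a strategy that always reads from left to right. The content of the theorem is the lower bound: knowing the experts, and adapting the order to the data, brings no improvement in the limit.

\begin{proof}
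By assumption $r_+=\phi(1/2)$, so the upper bound is Proposition~\ref{p:up}(ii) with $r=r_+$ and $g=\Gamma$.

For the lower bound, choose a maximizer $\alpha<1/2$ (take $\alpha=0$ if $\Gamma=0$), and put $\sigma:=H(\alpha)<1$. Let $m$ be a prime between $K/2$ and $K$, and let $\eta:=m^{-1/3}$. We take $K$ so large that $4\eta<1-\sigma$. We may assume that $m^2$ divides $n$. Otherwise, fewer than $m^2$ sites can be set to 0 and read last by the experts, which changes the bound by $O(1)$.

Divide the sites into $m^2$ equal cells, indexed by pairs $(y,z)$ of residues modulo $m$. For each residue $k$, group the cells into $m$ lines according to the value of $z+ky$, and let the $k$th order go through these lines one after another.

These orders have the following property. Let $S$ be any set of at most $\sigma n$ sites. Then, for all but a fraction $\eta/4$ of the residues $k$,
\begin{equation}\label{eq:bal}
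\text{for every $t$, at most $\sigma t+2\eta n$ of the first $t$ sites of the $k$th order are in $S$.}
\end{equation}
To see this, let $f$ be the proportion of $S$ in a cell, regarded as a function of a uniformly random cell. Let $\bar f\le\sigma$ be its mean, and $f_k$ its conditional expectation given $z+ky$. The variables $z+ky$ are pairwise independent, so by Bessel's inequality
$$
\sum_k\|f_k-\bar f\|_2^2\le\|f-\bar f\|_2^2\le1/4.
$$
Hence $\|f_k-\bar f\|_2\le\eta$ for all but at most $1/(4\eta^2)=m\eta/4$ residues. For such a $k$, the complete lines among the first $t$ sites contain at most $\sigma t+\eta n$ sites of $S$. The incomplete line has at most $n/m\le\eta n$ sites. This proves~\eqref{eq:bal}.

Let $p$ be uniform, so that $I(S)=|S|$. Along the $k$th order, give the trivial splitting to the first $t_0:=\lceil4\eta n/(1-\sigma)\rceil$ sites. Give every other site the splitting with equal weights on $\alpha$ and $1-\alpha$. For $t>t_0$ we have
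\begin{equation}\label{eq:ht}
h_{t-1}=\sigma(t-1)+(1-\sigma)t_0\ge\sigma t+4\eta n-1.
\end{equation}
Let $\mu_k$ be given by Lemma~\ref{l:hide} with $\gamma:=\eta$ and $r:=0$. By part (i) of the lemma there is an expert $F_k$ with
$$
\E_{\mu_k}L(F_k,x)\le\Big(\phi(\alpha)+\frac{4\eta\,\phi(1/2)}{1-\sigma}\Big)n+o(n).
$$

Fix a deterministic strategy $A$. Let $\tau_k$ stop after $\lfloor\sigma n\rfloor$ steps, or earlier if adding the next site to the set of sites read would violate~\eqref{eq:bal}. The next site is determined by the symbols already read, so $\tau_k$ is a stopping time. By~\eqref{eq:ht} it is $\eta$-admissible for large $n$. On any array, apply the property above to $S=S_{\lfloor\sigma n\rfloor}$. It shows that $\tau_k=\lfloor\sigma n\rfloor$ for all but a fraction $\eta/4$ of the residues. Part (ii) of the lemma gives
$$
\frac1m\sum_k\E_{\mu_k}L(A,x)\ge\phi(1/2)(1-\eta/4)\,\sigma n-o(n).
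$$
Subtracting the bound for the experts, we obtain $R(n,K)\ge R(n,m)\ge(\Gamma-O(\eta))n-o(n)$.
\end{proof}

\section{Discussion}
When the order of prediction is given, not knowing which of finitely many models is the right one costs $o(n)$. We have seen that this fails when the order has to be chosen, and that it fails already for binary data. The name of the right model is still only $\log K$ bits long. However, the models can agree with each other on everything that a strategy sees for a long time, while disagreeing on what it should read in the meantime. Under the logarithmic loss this does no harm, since every bit has the same price and the total number of bits does not depend on the order. Under any other loss, a strategy can be made to buy at a high price the bits that the right expert gets at a low one.

Some constants remain undetermined. For $1<\Lambda<\infty$ and finite $K$ the two bounds of Theorem~\ref{th:main} do not meet, and we do not know whether $c_K$ depends on the loss only through $\Lambda$. For two experts and the zero--one loss we know that the minimax regret is linear, but we do not know the coefficient. Theorem~\ref{th:reg} also leaves open the limiting regret for larger alphabets. Theorem~\ref{th:mist} concerns deterministic strategies, and it would be interesting to know whether randomization helps when $m$ is very small compared with $n$.

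Another question concerns the complexity of the experts. The orders in our lower bounds are simple and fixed, but the predictions are given by tables of exponential size, and the measures depend on $n$ and are not stationary. The positive result of \citet{CMW07} for stationary fields shows that some assumptions do restore vanishing regret. It is natural to ask how far the running time or the memory of the experts can be restricted before the ratio $K$ can be improved.

\section{Proof of Lemma~\ref{l:hide}}\label{s:pr}
The measure is chosen at random. That a random measure of sufficient entropy cannot be told from its mean by any test from a small family is a familiar idea, used for pseudorandom distributions by \citet{GK92} and, in a related form, for channel resolvability by \citet{HV93}. Here it is applied to each prefix of the order separately. The statement is asymptotic, so we may assume that $n$ is large.

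\smallskip\noindent\emph{Step 1: a random measure.}
For every $t\le n$ and every word $y\in\X^{t-1}$, draw $q_y\in\Delta$ from $\lambda_t$. All the draws are independent, and those with $y\in\X^{t-1}$ are said to be of level $t$. Define
$$
\mu(x):=\prod_{t=1}^nq_{x_{1..t-1}}(x_t).
$$
For a word $y$, let $\mu(y)$ be the probability that the array begins with $y$. Let $\mu^{(t)}$ be the measure under which $x_{1..t}$ has the same distribution as under $\mu$, and the remaining symbols are i.i.d.\ with distribution $p$, independently of $x_{1..t}$. Then $\mu^{(0)}=P$ and $\mu^{(n)}=\mu$. If $\lambda_t$ is trivial, then $\mu^{(t)}=\mu^{(t-1)}$.

\smallskip\noindent\emph{Step 2: entropy and loss in the given order.}
Draw $x$ from $\mu$, and put $Q_t:=q_{x_{1..t-1}}$. The draws of level $t$ are independent of $(Q_j,x_j)_{j<t}$. Hence, with respect to both sources of randomness together, the pairs $(Q_t,x_t)$ are independent, $Q_t$ has distribution $\lambda_t$, and $x_t$ has conditional distribution $Q_t$. Since $\mathcal L$ is finite, the variables $H(Q_t)$, $\phi(Q_t)$ and $-\log Q_t(x_t)$ are almost surely bounded by a constant that does not depend on $n$ or $t$.

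The numbers $H(\mu)$ and $\Phi(\mu)$ are the conditional expectations of $\sum_tH(Q_t)$ and $\sum_t\phi(Q_t)$ given all the draws $q_y$. Their variances are therefore $O(n)$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:conc}
H(\mu)\ge h_n-n^{2/3}\quad\text{and}\quad\Phi(\mu)\le\sum_{t=1}^n\phi(\lambda_t)+n^{2/3}.
\end{equation}

Call a word $y\in\X^{t-1}$ \emph{heavy} if $\mu(y)>2^{-h_{t-1}+\gamma n/2}$, and \emph{light} otherwise. Let $\xi_t$ be the total $\mu$-probability of the heavy words of length $t-1$. The variable $-\log\mu(x_{1..t-1})$ is a sum of $t-1$ independent bounded variables, and its mean is $h_{t-1}$. By Hoeffding's inequality, $\E\xi_t\le\mathrm e^{-\kappa n}$, where $\kappa>0$ depends only on $\mathcal L$ and $\gamma$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:heavy}
\sum_{t=1}^n\xi_t\le1/n.
\end{equation}

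\smallskip\noindent\emph{Step 3: one level is invisible to small tests.}
A \emph{test} is a decision tree in which each internal node reads a site and has $|\X|$ children, and each leaf is labelled 0 or 1. We identify a test with the function it computes. A test with at most $M$ leaves has at most $2M-1$ nodes, and is determined by the list of their labels in preorder. So there are at most $(n+2)^{2M}$ such tests.

Put $M_t:=2^{h_{t-1}-\gamma n}$, and fix $t$ with $M_t\ge1$. For a test $f$ that reads only the sites $1,\dots,t$ we have
\begin{equation}\label{eq:diff}
\E_{\mu^{(t)}}f-\E_{\mu^{(t-1)}}f=\sum_{y\in\X^{t-1}}\mu(y)\sum_{a\in\X}\big(q_y(a)-p(a)\big)f(ya).
\end{equation}
Condition on the draws of the levels below $t$; this fixes the numbers $\mu(y)$. The terms of the outer sum are then independent. They have mean zero, because $\lambda_t$ has mean $p$. The term indexed by $y$ takes values in an interval of length $\mu(y)$ and is at most $\mu(y)$ in absolute value. Moreover,
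$$
\sum_{y\text{ light}}\mu(y)^2\le2^{-h_{t-1}+\gamma n/2}=2^{-\gamma n/2}/M_t.
$$
Apply Hoeffding's inequality and the union bound. The probability that the light words contribute more than $n^{-2}$ in absolute value to~\eqref{eq:diff}, for some test with at most $M_t$ leaves, is at most
$$
2\exp\Big(-2M_t\big(n^{-4}2^{\gamma n/2}-\ln(n+2)\big)\Big).
$$
For large $n$ this is at most $n^{-2}$, uniformly in $M_t\ge1$. The heavy words contribute at most $\xi_t$. Thus, with probability at least $1-1/n$, for all $t$ and all tests $f$ on the sites $1,\dots,t$ with at most $M_t$ leaves,
\begin{equation}\label{eq:level}
\big|\E_{\mu^{(t)}}f-\E_{\mu^{(t-1)}}f\big|\le n^{-2}+\xi_t.
\end{equation}
(If $M_t<1$, there are no such tests.) Fix draws $q_y$ for which \eqref{eq:conc}, \eqref{eq:heavy} and~\eqref{eq:level} all hold. The resulting measure $\mu$ satisfies (i).

\smallskip\noindent\emph{Step 4: up to an admissible time, $\mu$ looks like $P$.}
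Let $A$ be a deterministic strategy and $\tau$ a $\gamma$-admissible stopping time. Let $E$ be an event determined by the symbols read up to time $\tau$. Its indicator is computed by a test, namely the decision tree of $A$ cut off at $\tau$.

Take $t$ such that $\lambda_t$ is non-trivial, and fix the values of the sites $t+1,\dots,n$. The test then becomes a test on the sites $1,\dots,t$. Its leaves partition $\X^t$, and the $P$-probability of a leaf is $2^{-I(S_\tau\cap\{1,\dots,t\})}$. By~\eqref{eq:adm} this is at least $1/M_t$. So there are at most $M_t$ leaves, and~\eqref{eq:level} applies.

Under both $\mu^{(t)}$ and $\mu^{(t-1)}$, the symbols at the sites $t+1,\dots,n$ are independent of $x_{1..t}$ and have the same distribution. Averaging over their values gives $|\mu^{(t)}(E)-\mu^{(t-1)}(E)|\le n^{-2}+\xi_t$. For trivial $\lambda_t$ the left-hand side is zero. Summing over $t$ and using~\eqref{eq:heavy}, we obtain
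\begin{equation}\label{eq:tv}
|\mu(E)-P(E)|\le2/n.
\end{equation}

\smallskip\noindent\emph{Step 5: the loss of the strategy.}
Let $p_t$ be the $\mu$-conditional distribution of the $t$th symbol read by $A$, given the symbols read before it. The conditional expected loss at step $t$ is at least $\phi(p_t)$, and $\sum_t\E_\mu H(p_t)=H(\mu)$ by the chain rule. The function $\psi:=\phi-rH$ is continuous, and it is non-negative because $r\le r_-$. Therefore,
\begin{equation}\label{eq:psi}
\E_\mu L(A,x)\ge rH(\mu)+\sum_{t=1}^n\E_\mu\big[\psi(p_t)\mathbf 1\{\tau\ge t\}\big].
\end{equation}

Fix $t$. For a sequence $z$ of symbols, let $[z]$ be the event that the symbols read by $A$ begin with $z$. Let $z$ range over the sequences of length $t-1$ after which $\tau\ge t$. Since $P[za]=P[z]p(a)$, we have
\begin{align*}
\E_\mu\big[\|p_t-p\|_1\mathbf 1\{\tau\ge t\}\big]&=\sum_{z,a}\big|\mu[za]-\mu[z]p(a)\big|\\
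&\le\sum_{z,a}\big|\mu[za]-P[za]\big|+\sum_z\big|P[z]-\mu[z]\big|\le\frac8n.
\end{align*}
The last inequality follows from~\eqref{eq:tv}, because each of the two sums runs over disjoint events determined by the symbols read up to time $\tau$.

Now apply~\eqref{eq:cont} to $\psi$, and~\eqref{eq:tv} to the event $\{\tau\ge t\}$. For every $\epsilon>0$ we get
$$
\E_\mu\big[\psi(p_t)\mathbf 1\{\tau\ge t\}\big]\ge\psi(p)\Big(P(\tau\ge t)-\frac2n\Big)-\epsilon-\frac{8C_\epsilon}n.
$$
Summing over $t$, and using~\eqref{eq:psi} and~\eqref{eq:conc}, we arrive at
$$
\E_\mu L(A,x)\ge rh_n+\psi(p)\,\E_P\tau-rn^{2/3}-2\psi(p)-\inf_{\epsilon>0}(\epsilon n+8C_\epsilon).
$$
The last three terms are $o(n)$ and do not depend on $A$, $\tau$ or $\lambda_1,\dots,\lambda_n$. This proves (ii).\qed

\end{document}
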